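# The Limits of Safe State Abstraction for MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a state abstraction *safe* if solving the abstract Markov decision process (MDP) gives an optimal ground policy, however the aggregated states are weighted. Li, Walsh, and Littman showed that preserving the optimal action and its value is the weakest locally checkable criterion for safety. We ask how much more an efficient algorithm can achieve when it sees the whole model.

With two actions and any fixed rational discount $\gamma\in(0,1)$, it is NP-hard to distinguish MDPs that have a safe abstraction with two states from MDPs whose only safe abstraction is the identity. If a loss of $\epsilon$ is tolerated, a known construction uses $O(1/(\epsilon(1-\gamma)^3))$ abstract states for rewards in $[0,1]$ and a fixed number of actions. For seven actions, $\gamma\ge3/4$, and $\epsilon$ small relative to $1-\gamma$, we prove that beating this size by more than an absolute constant factor is NP-hard, even when a five-state abstraction has no loss at all. For MDPs with unique optimal actions, we also characterize safety and show that checking it is coNP-complete.

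## 1 Introduction

State abstraction lets a decision maker solve a small *abstract* problem in place of a large *ground* problem. The abstract model averages over the ground states in each class, with weights that often reflect how the data happened to be collected. One therefore wants abstractions that work for every weighting. We call these abstractions safe.

Li, Walsh, and Littman [7] arranged five types of abstraction in a chain and located the point where this guarantee ends. An $a^*$-irrelevance abstraction, which merges only states with the same optimal action and optimal value, preserves optimality. A $\pi^*$-irrelevance abstraction, which requires only the same optimal action, may not. McCallum [10] had asked whether the first kind of condition is necessary. Theorem 6 of [7] answers yes for *locally checkable* rules, which inspect only the one-step behavior and optimal values of the two states to be merged.

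The restriction to local rules leaves three questions:

- What is the exact condition for safety, and can it be checked efficiently?
- Can an efficient global algorithm be relied on to improve upon $a^*$-irrelevance when a much smaller safe abstraction exists?
- What changes if a small loss is acceptable?

Our main results answer the last two questions. We construct $n$-state MDPs in which $a^*$-irrelevance merges nothing and two abstract states suffice, yet finding a safe abstraction with even $n-1$ states is NP-hard. In this worst-case sense, Theorem 6 of [7] extends from local rules to all polynomial-time algorithms. For a small tolerated loss, we determine the size that efficient algorithms can guarantee, up to an absolute constant, for seven actions and $\gamma\ge3/4$. Unless P = NP, the promise of a five-state safe abstraction does not improve on the bound available for all MDPs.

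Section 2 fixes notation and reviews earlier work. Section 3 contains the results and proofs. Section 4 examines two examples, and Section 5 concludes.

## 2 Background & Prior Work

An MDP $M=\langle S,A,P,R,\gamma\rangle$ has finite state and action sets, transition probabilities $P^a_{ss'}$, rewards $R^a_s$, and a discount $\gamma\in(0,1)$. We write $V^\pi,Q^\pi,V^*,Q^*$ for the usual value functions. The *gap* of action $a$ at $s$ is $V^*(s)-Q^*(s,a)$. The *loss* of a policy $\pi$ is $\max_s(V^*(s)-V^\pi(s))$. Policies are deterministic and stationary. Algorithms receive the model as an explicit table of rational numbers. We use the NP-completeness of 3-SAT and MAX-CUT [4].

### 2.1 Previous Work

The coarsest bisimulation of an explicit MDP can be computed in polynomial time [5]. Even-Dar and Mansour [3] proved that finding a smallest approximately equivalent model is NP-hard. Their criterion asks for a model close to the original, whereas safety permits an inaccurate model that produces the right decisions. Littman [8] proved that finding a good memoryless policy for a given aggregation is hard. In our instances the optimal policy is evident, and the difficulty lies in choosing the aggregation.

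Tsitsiklis and Van Roy [12] bounded the loss for a given partition in terms of the variation of $V^*$ within its classes, and showed that two factors of $1/(1-\gamma)$ can arise. Abel et al. [1] analyzed approximate versions of criteria from [7]. Hutter [6] showed that binning $Q^*$ gives small loss for every weighting, with a number of classes independent of $|S|$. Majeed and Hutter [9] reduced that number to $O(|A|2^{|A|}/(\epsilon(1-\gamma)^3))$, in our normalization. This is the bound we match.

Two recent papers also quantify over families of models. Eberhard et al. [2] prove a learning guarantee when the optimal policy is unaffected by changes in how classes are entered. Song and Marrero [11] encode a cut problem in the difference between two action values of an uncertain MDP. The hardness half of our Theorem 2 uses the same idea. We know of no earlier counterpart to Theorems 3 and 4. Table 1 places these results side by side.

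| Requirement | Discovery problem |
|---|---|
| Bisimulation [5] | Smallest found in polynomial time |
| Approximate model equivalence [3] | Smallest is NP-hard to find |
| $a^*$-irrelevance, unique optimal actions [7] | Smallest read off from $Q^*$ |
| Loss $\epsilon$ for every weighting, fixed number of actions [9] | $O(1/(\epsilon(1-\gamma)^3))$ states attainable |
| Safety (Theorem 3) | Any reduction is NP-hard, even if 2 states suffice |
| Loss $\epsilon$ for every weighting (Theorem 4, in its parameter range) | The order in [9] is NP-hard to beat, even if 5 states suffice |

Table 1: The cost of discovering abstractions.

## 3 A Theory of Safe Abstraction

### 3.1 A Definition of Safety

We use the abstract model of [7]. An abstraction $\phi$ partitions $S$ into classes, and $\phi(s)$ is the class of $s$. Its *size* is the number of classes. A *weighting* $w:S\to[0,1]$ sums to one on each class. The abstract MDP $\bar M_w$ has

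$$\bar R^a_X=\sum_{s\in X}w(s)R^a_s,\qquad \bar P^a_{XY}=\sum_{s\in X}\sum_{t\in Y}w(s)P^a_{st}.$$

If $w(s)=1$, we say that $s$ *represents* its class. An abstract policy $\bar\pi$ acts in $M$ as $\bar\pi\circ\phi$.

**Definition 1** *An abstraction is $\epsilon$-safe if, for every weighting $w$, every optimal policy of $\bar M_w$ has loss at most $\epsilon$ in $M$. It is safe if it is $0$-safe.*

The identity is always safe. When every state has a unique optimal action, $a^*$-irrelevance implies safety [7, Theorem 3], and safety implies $\pi^*$-irrelevance.

### 3.2 Necessary and Sufficient Conditions

Although safety concerns all weightings, only very sparse ones need to be examined.

**Theorem 1** *Suppose $M$ has unique optimal actions and $\phi$ is $\pi^*$-irrelevant. Let $\bar\pi$ be the induced abstract policy. Then $\phi$ is safe if and only if*

$$Q^{\bar\pi}_w(X,a)<V^{\bar\pi}_w(X)\tag{1}$$

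*for every class $X$, every $a\ne\bar\pi(X)$, and every weighting supported on at most two states of $X$ and one state of each other class.*

**Proof** Safety means that $\bar\pi$ is the only optimal policy of every $\bar M_w$. This is equivalent to (1) for all weightings. Suppose that (1) fails at $X,a,w$. Let $\bar P,\bar R$ be the transition matrix and reward vector of $\bar\pi$. The Schur complement formula gives

$$\det\begin{pmatrix}I-\gamma\bar P&\bar R\\ \mathbf 1_X^\top-\gamma\bar P^a_{X\cdot}&\bar R^a_X\end{pmatrix}=\det(I-\gamma\bar P)\,\bigl(Q^{\bar\pi}_w(X,a)-V^{\bar\pi}_w(X)\bigr),\tag{2}$$

and $\det(I-\gamma\bar P)>0$. The weights of a class other than $X$ occur in only one row, so (2) is affine in them. We can therefore concentrate these weights on single states, one class at a time, while keeping (2) nonnegative.

Now fix the resulting value function. The weights on $X$ that preserve its Bellman equation at $X$ form a simplex cut by one linear equation. On this set the value function is constant, so $Q^{\bar\pi}_w(X,a)$ is linear. Its maximum is attained at a vertex, which has at most two nonzero weights. □

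This condition is not local, and it cannot be replaced by an efficient test unless P = NP.

**Theorem 2** *For every fixed rational $\gamma\in(0,1)$, deciding safety in MDPs with unique optimal actions is coNP-complete. Two actions suffice for hardness.*

**Proof** We can check $\pi^*$-irrelevance in polynomial time. If it holds, a certificate of failure consists of $X$, $a$, and the supports in Theorem 1. The determinant (2) is then a rational polynomial of degree at most two in the one remaining weight, and we can test whether it is nonnegative somewhere on $[0,1]$.

For hardness, take a graph with edge set $E$ and an integer $k\ge1$. Create an absorbing sink of value $0$. For each vertex $j$, create absorbing states $j_0,j_1$ of values $0,1$. For each edge $e$ and endpoint $j$, create a state $(e,j)$ that moves to $j_0$ with reward $0$. This describes action 0. At all these states, action 1 has the same transition and pays one less.

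Finally, add a root at which a pair $(e,j)$ is drawn uniformly. Action 1 moves to $(e,j)$ and pays $-\gamma^2(k-\frac12)/(2|E|)$. Action 0 pays $0$ and moves to $j_0$ with probability $\gamma$, and otherwise to the sink. Action 0 is uniquely optimal everywhere.

Let $\phi$ merge the two states of each vertex and the two states of each edge. Only the root can choose wrongly. The class of vertex $j$ has value $y_j=w(j_1)$, and the class of edge $ij$ has any value between $\gamma y_i$ and $\gamma y_j$. For fixed $y$, the largest advantage of action 1 at the root is therefore

$$\frac{\gamma^2}{2|E|}\Bigl(\sum_{ij\in E}|y_i-y_j|-k+\frac12\Bigr).$$

This convex function is maximized at a binary $y$. Hence $\phi$ is safe exactly when no cut has $k$ or more edges. □

### 3.3 Discovery of Safe Abstractions

Theorem 2 does not by itself limit discovery, since an algorithm could restrict its attention to abstractions that are easy to check. By Theorem 1, all abstractions of bounded size are of this kind. The next result limits every efficient algorithm.

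**Theorem 3** *Fix a rational $\gamma\in(0,1)$. From a 3-CNF formula $\Psi$ one can construct, in polynomial time, an MDP with two actions, unique optimal actions, and pairwise distinct optimal values, such that:*

1. *If $\Psi$ is satisfiable, some abstraction of size two is safe.*
2. *Every safe abstraction other than the identity has size two, and a satisfying assignment can be read from it.*

*Consequently, it is NP-hard to distinguish MDPs with a safe abstraction of size two from MDPs whose only safe abstraction is the identity.*

The construction makes almost every state sensitive to aggregation anywhere in the MDP. After any merge, only two special states can safely have the highest value in their classes. At most two classes then remain, and they must encode an assignment.

**A family of MDPs.** Choose numbers $f(s)$, a number $g>0$, and *rates* $\nu_s(t)\ge0$ with $\sum_t\nu_s(t)\le20$. Action 0 stays at $s$ and pays $f(s)$. Action 1 moves to $t$ with probability $(1-\gamma)\nu_s(t)/20$, stays at $s$ with the remaining probability, and pays

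$$f(s)-\frac\gamma{20}\Bigl(g+\sum_t\nu_s(t)\bigl(f(t)-f(s)\bigr)\Bigr).$$

Substitution into the Bellman equation shows that $V^*=f/(1-\gamma)$ and that action 1 has gap $\gamma g/20$ everywhere.

Given $\phi$ and $w$, define

$$\bar f(X)=\sum_{s\in X}w(s)f(s),\qquad e(t)=\bar f(\phi(t))-f(t),$$

$$D_s=\sum_t\nu_s(t)\bigl(e(t)-e(s)\bigr)-g.$$

The abstract policy that always takes action 0 has value $\bar f/(1-\gamma)$. Relative to it, action 1 has advantage $\frac\gamma{20}\sum_{s\in X}w(s)D_s$ at $X$. Thus

$$\phi\text{ is safe}\iff\sum_{s\in X}w(s)D_s<0\ \text{ for all }w\text{ and }X.\tag{3}$$

**Encoding the formula.** Assume that each clause has three distinct literals. The MDP $M_\Psi$ has the following states and rates.

| State | $f$ | Targets (rates) |
|---|---|---|
| $\mathsf T$ | $2$ | $\mathsf F$ (1/4) |
| $\mathsf F$ | $1$ | none |
| each clause | in $[0.02,0.03]$ | $\mathsf T$ (5), its three literals (4 each) |
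| each variable | in $[0.02,0.03]$ | $\mathsf F$ (6), its two literals (2 each) |
| each literal | in $[0,0.01]$ | $\mathsf T$ (1), $\mathsf F$ (2) |

Call the states other than $\mathsf T,\mathsf F$ *low*. Fix a distribution $\rho$ on the low states, and add rate $\rho(t)/4$ from every low state to every low state $t$. The total rate at any state is at most $17.25$. Take $g\le0.01$, and write

$$e^+(t)=\max_{s\in\phi(t)}f(s)-f(t).$$

**Lemma 1** *(a) If $\Psi$ is satisfiable, $M_\Psi$ has a safe abstraction of size two that puts every clause in the class of $\mathsf T$.*

*(b) Every safe abstraction separates $\mathsf T$ from $\mathsf F$. Moreover, either $\sum_t\rho(t)e^+(t)\le4g$, or the abstraction has size two and the literals in the class of $\mathsf T$ are consistent and satisfy every clause.*

**Proof** (a) Fix a satisfying assignment. Let $X$ contain $\mathsf T$, the clauses, and the true literals, and let $Y$ contain the rest. For any weighting, $\bar f(X)\in[0,2]$ and $\bar f(Y)\in[0,1]$. For low $s$,

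$$e(t)-e(s)\le b(s,t)-f(t)+0.03,$$

where $b(s,t)$ is zero if $s,t$ share a class, and otherwise is the largest value of $f$ in the class of $t$. Summing $b(s,t)-f(t)$ against the rates in the table gives at most

- $-10+8=-2$ for a clause, which has at most two literals in $Y$;
- $-6+4=-2$ for a variable, which has one literal in $X$;
- $-2$ for a literal, in either class.

The added rates contribute at most $2/4$, and the terms $0.03$ contribute less than $0.52$. So $D_s<-0.9$ for every low $s$.

Since $D_{\mathsf F}=-g$, the inequality in (3) holds at $Y$. For $X$, put $\theta=w(\mathsf T)$. Then $\bar f(X)\ge2\theta$, and

$$D_{\mathsf T}=\tfrac14\bigl(\bar f(Y)-\bar f(X)+1\bigr)-g\le\tfrac12(1-\theta)-g.$$

The sum in (3) is at most $-\theta g-0.4(1-\theta)<0$.

(b) If $s$ represents its class, then $e(s)=0$, and safety requires $D_s\le0$. If $\mathsf T$ and $\mathsf F$ shared a class represented by $\mathsf T$, we would have $D_{\mathsf T}=1/4-g>0$. So they are separated.

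Represent each class by a state of largest $f$, so that $e=e^+\ge0$. If some representative $s$ is low, then

$$0\ge D_s\ge\tfrac14\sum_t\rho(t)e^+(t)-g,$$

which is the first alternative. Otherwise there are exactly two classes, $X\ni\mathsf T$ and $Y\ni\mathsf F$.

In that case, let a clause or variable $s$ represent its own class, and let $\mathsf T$ or $\mathsf F$ represent the other. Every literal has $e\ge0.01$. Every low state has $e\ge-0.01$, so the added rates and the term $-g$ together contribute at least $-0.0125$ to $D_s$. In each of the following situations, the rates in the table contribute more than $0.0125$:

- $s$ is a clause in $Y$: at least $12(0.01)$.
- $s$ is a variable in $X$: at least $4(0.01)$.
- $s$ is a clause in $X$ with all its literals in $Y$: at least $-10+12(0.99)$.
- $s$ is a variable in $Y$ with both its literals in $X$: at least $-6+4(1.99)$.

Safety excludes all four. Hence $X$ contains a literal of every clause and no complementary pair. □

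**Proof of Theorem 3** Let $n$ be the number of states. Give the low states distinct multiples of $1/(100n)$ as their $f$-values, within the permitted intervals. Let $\rho$ be uniform and $g=1/(500n^2)$. Part 1 is Lemma 1(a).

A safe abstraction other than the identity separates $\mathsf T$ from $\mathsf F$ and merges some pair. So some low state has $e^+\ge1/(100n)$, and $\sum_t\rho(t)e^+(t)\ge5g$. The second alternative of Lemma 1(b) gives part 2. □

Part (b) used only the weak inequality $D_s\le0$. By continuity, Theorem 3 therefore remains true if weights must be positive and ties between abstract actions are broken favorably.

The gap in Theorem 3 is the largest possible. For MDPs with unique optimal actions, consider the algorithm that returns the one-state abstraction if it is safe, and the identity otherwise. It approximates the smallest safe size within a factor $n/2$. Unless P = NP, no polynomial-time algorithm guarantees a smaller factor.

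### 3.4 Approximate Safety

The gaps in Theorem 3 shrink with $n$, so it is natural to tolerate a small loss. The size can then be made independent of $n$. The following bound is that of Majeed and Hutter [9], and we include a short proof in our notation.

**Proposition 1** *For rewards in $[0,1]$, an $\epsilon$-safe abstraction of size at most $|A|2^{|A|}\bigl(1+2/(\epsilon(1-\gamma)^3)\bigr)$ can be computed in polynomial time.*

**Proof** Compute $Q^*$, and put $\kappa=\epsilon(1-\gamma)^2/2$. Group states by $\lfloor V^*/\kappa\rfloor$, by their first optimal action, and by their set of actions with gap at most $\epsilon(1-\gamma)$.

For any weighting, the class averages of $V^*$ have abstract Bellman residual at most $\gamma\kappa$. Hence the optimal abstract values are within $\kappa/(1-\gamma)$ of $V^*$. An optimal abstract action therefore has average gap at most $2\gamma\kappa/(1-\gamma)\le\epsilon(1-\gamma)$. Its gap is at most $\epsilon(1-\gamma)$ at some member of the class, and so at every member. Summing discounted gaps bounds the loss by $\epsilon$. □

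This construction makes no attempt to exploit structure. Nevertheless, efficient algorithms cannot guarantee substantially more, even on MDPs that compress to constant size without loss.

**Theorem 4** *Fix rationals $\gamma\in[3/4,1)$ and $0<\epsilon\le(1-\gamma)^7/5000$, and put*

$$N_0=\frac1{3000\,\epsilon(1-\gamma)^3}.$$

*From a 3-CNF formula $\Psi$ one can construct, in polynomial time, an MDP with seven actions, rewards in $[0,1]$, and unique optimal actions, such that:*

1. *If $\Psi$ is satisfiable, some abstraction of size five is safe.*
2. *A satisfying assignment can be read from any $\epsilon$-safe abstraction of size at most $N_0$.*

*Thus finding an $\epsilon$-safe abstraction of size at most $N_0$ is NP-hard, even when a safe abstraction of size five is promised.*

We first build an MDP $G$ with no small approximately safe abstraction. As in [12], an error is amplified once in the abstract values and again when the policy is executed. Here this must happen for every small partition. We then attach $M_\Psi$ so that a satisfying assignment makes $G$ compressible.

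**The MDP $G$.** Let $\beta=\gamma^2>1/2$ and $H=1/(1-\beta)>2$. For a rational $\Delta$ with $0<\Delta\le H^{-7}/200$, put

$$h=\Delta/H,\qquad\delta=4\Delta/H^2,\qquad L=\lfloor H/\delta\rfloor.$$

The MDP $G$ is deterministic and has discount $\beta$. We specify a value $v(s)$ for each state and a gap for each move. A move from $s$ to $t$ with gap $c$ pays $v(s)-\beta v(t)-c$. There are three *types* of state, each with its own actions.

- A *chain state* $r_i$, for $0\le i\le L$, has value $i\delta$. Its only action moves to $r_{\min(i+1,L)}$ with gap $0$.
- A *pair state* $(i,j)$, for distinct $i,j\in\{0,\dots,L\}$ with $|i-j|\delta\le1$, has value $i\delta$. Action *exit* moves to $r_i$ with gap $0$. Action *swap* moves to $(j,i)$ with gap $h$.
- A *monitor* $o_s$, for each chain or pair state $s$, has value $v(s)$. Action *leave* moves to $s$ with gap $0$. Action *wait* stays at $o_s$ with gap $h$.

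The Bellman equation gives $V^*=v$, and all rewards lie in $[-2,2]$.

**Lemma 2** *Suppose an abstraction of $G$ merges only states of the same type and is $\epsilon'$-safe for some $\epsilon'<\Delta$. Then its size exceeds $H^3/(16\Delta)$.*

**Proof** Suppose that its size is $N\le H^3/(16\Delta)=H/(4\delta)$. For a given weighting, let $\bar V$ be the optimal abstract value function, and put $E(s)=\bar V(\phi(s))-v(s)$.

*Step 1: classes are narrow.* Fix a weighting and a chain or pair state $s$. Letting $o_s$ represent its class does not change $E(s)$, because chain and pair classes cannot reach monitors. In the class of $o_s$, leaving is then worth $v(s)+\beta E(s)$, and waiting forever is worth $v(s)-\Delta$. Waiting loses $\Delta$ in $G$, so it cannot be optimal in the abstract MDP. Hence

$$E(s)>-\Delta/\beta>-2\Delta\quad\text{for every weighting.}\tag{4}$$

Now represent every class by a member of least value. The abstract Bellman operator does not increase the function $X\mapsto\min_Xv$, so $\bar V(X)\le\min_Xv$. By (4), values within a chain or pair class differ by less than $2\Delta$.

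*Step 2: a separated set of indices.* Call $i$ *late* if the class of $r_i$ contains some $r_j$ with $j<i$. At least $L+1-N\ge3H/(4\delta)$ indices are late. The chain values are covered by at most $H+1\le3H/2$ unit intervals. One of these intervals therefore contains the values of at least $1/(2\delta)$ late indices.

Put $d=4\Delta H^2$. From those indices, select greedily in increasing order a set $Z$ whose values are more than $d$ apart. Each selection removes at most $d/\delta+1\le2d/\delta$ candidates, so $m=|Z|\ge1/(4d)\ge2$. The bound on $\Delta$ gives

$$\binom m2\ge\frac{m^2}4\ge\frac1{1024\Delta^2H^4}>\frac{H^3}{8\Delta}\ge2N.\tag{5}$$

*Step 3: four indices.* Consider the pair states with both indices in $Z$. By Step 1, two of them can share a class only if they have the same first index. At most $2N$ of them lie in classes containing fewer than three of them. By (5), there are distinct $i,j\in Z$ such that the classes of $(i,j)$ and $(j,i)$ each contain at least three. We can thus choose $k,l\in Z$, with $i,j,k,l$ distinct, such that

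$$\phi(i,k)=\phi(i,j),\qquad\phi(j,l)=\phi(j,i).$$

The states $(i,k),(j,l),(k,i),(l,j)$ lie in four different classes. Let them represent these classes.

Call a chain class *raised* if it contains a value in $[k\delta,k\delta+3\Delta H^2]$ or in $[l\delta,l\delta+3\Delta H^2]$. Represent raised classes by their highest members and the other chain classes by their lowest. The remaining weights are arbitrary.

*Step 4: the values at $r_k,r_l$ are not much too low.* Start at $s_0=r_k$, and let $s_{t+1}$ be the successor of the representative of $\phi(s_t)$. Whenever that class is raised,

$$E(s_t)\ge\beta E(s_{t+1}),\qquad0\le v(s_{t+1})-v(s_t)\le2\Delta+\delta\le3\Delta.$$

So the first $\lceil H^2\rceil$ classes visited are raised. By (4),

$$E(r_k)\ge-2\Delta\beta^{H^2}\ge-2\Delta\exp(-H)\ge-h.$$

The same holds for $r_l$.

*Step 5: the values at $r_i,r_j$ are too low.* All values in a raised class are within $d$ of $k\delta$, or all are within $d$ of $l\delta$. Such a class lies entirely below or entirely above $r_i$. Since $i$ is late, every class containing a state of index at most $i$ has a representative of index less than $i$.

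By induction, the abstract trajectory from $\phi(r_i)$ uses only representatives of index less than $i$. Each pays at most $(1-\beta)i\delta-\delta$. Thus $E(r_i)\le-H\delta=-4h$, and likewise $E(r_j)\le-4h$.

*Step 6: the resulting policy.* In the class represented by $(i,k)$, exit is worth at most $i\delta-4\beta h<i\delta-2h$. Swapping and then exiting from the class of $(k,i)$ is worth at least $i\delta-2h$. So the optimal abstract action is swap. The same holds in the class represented by $(j,l)$.

In $G$, this policy moves between $(i,j)$ and $(j,i)$ forever. It loses $Hh=\Delta$, a contradiction. □

**Proof of Theorem 4** Take $M_\Psi$ with $g=0.01$ and with $\rho$ concentrated on one clause state $u$. Multiply its rewards by four. Take $G$ with $\Delta=23\epsilon$, which satisfies $\Delta\le H^{-7}/200$.

Join the two into one MDP with discount $\gamma$ as follows. Each move of $G$ reaches its original destination with probability $\gamma$. With probability $1-\gamma$ it goes instead to a state $z$ of $M_\Psi$, where $z=u$ if the move has gap zero and $z=\mathsf T$ otherwise. Subtract $4\gamma f(z)$ from the reward of the move. Since $\gamma(1-\gamma)V^*(z)=4\gamma f(z)$, the optimal values and gaps on $G$ are unchanged.

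Regard the states of $M_\Psi$ as a fourth type. The four types use $2+1+2+2=7$ actions in all, and their rewards lie in $[-10,10]$. An action taken at a state of the wrong type stays there and pays $-11$. Such an action causes loss at least one, and it is never optimal in a class consisting of one type. The final rewards are $(R+11)/22$. We work in the original scale, where the tolerated loss is $22\epsilon$.

*Part 1.* Use the two classes of Lemma 1(a) and one class for each type of $G$. The states of $M_\Psi$ are closed under transitions, so their classes choose correctly for every weighting.

Because $u$ and $\mathsf T$ share a class, all moves of $G$ have the same abstract continuation value from entering $M_\Psi$. The subtracted rewards still differ, by $4\gamma(f(\mathsf T)-f(u))>5$. Up to a common additive reward, the three remaining classes therefore form an MDP with discount $\beta$ in which zero-gap actions pay at least $-2$, while swap and wait pay less than $-3$.

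The zero-gap policy has value $\bar V\ge-2H$ in each of these classes. Swap and wait stay within their classes, so their advantage is less than $-3-(1-\beta)\bar V\le-1$. The abstraction is safe.

*Part 2.* Let $\phi$ be $22\epsilon$-safe. It cannot mix types, since every action in a mixed class has the wrong type for some member. Its restriction to $M_\Psi$ is exactly safe, because every positive gap there is at least $4\gamma g/20>22\epsilon$.

If that restriction does not supply a satisfying assignment, Lemma 1(b) gives $e^+(u)\le0.04$. Then $u$ and $\mathsf T$ lie in different classes, and we let each represent its own. Action 0 is optimal in both classes, so both have their true values. For every weighting of the classes of $G$, the abstract Bellman equations on those classes now coincide with those for $G$ alone. The resulting ground policies act optimally in $M_\Psi$, so their losses coincide as well.

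Lemma 2 applies with $\epsilon'=22\epsilon$. Since $H\ge1/(2(1-\gamma))$, the size of $\phi$ exceeds

$$\frac{H^3}{16\Delta}\ge\frac1{2944\,\epsilon(1-\gamma)^3}>N_0.\qquad\square$$

### 3.5 Summary

An $a^*$-irrelevance abstraction is safe because it introduces no error in the optimal values. Coarser abstractions can be safe because their errors favor the correct actions. Such errors can reduce an arbitrarily large MDP to constant size, but Theorems 3 and 4 show that arranging them is NP-hard.

## 4 Case Studies

Our first example shows that Theorem 1 needs its two-state supports. In the family of Section 3.3, take states $p,q,t$ with $f$-values $0,2,1$ and a single nonzero rate $\nu_q(t)=1$. Merge $p$ with $q$, and let $\theta=w(q)$. The sum in (3) is $2\theta(1-\theta)-g$. For $g=1/4$, either representative gives the optimal policy, but equal weights do not. For $g=1$, the abstraction is safe although it merges different optimal values.

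The second example is the MDP of Theorem 3. Table 2 gives the smallest size available under each criterion.

| Formula | $\phi_{\text{model}}$ | $\phi_{Q^*}$ | $\phi_{a^*}$ | safe | $\phi_{\pi^*}$ |
|---|---|---|---|---|---|
| satisfiable | $n$ | $n$ | $n$ | $2$ | $1$ |
| unsatisfiable | $n$ | $n$ | $n$ | $n$ | $1$ |

Table 2: Smallest abstractions of the $n$-state MDP $M_\Psi$.

The criteria of [7] give the same sizes in both rows. In the first row, no safe abstraction has size strictly between $2$ and $n$. A procedure that starts at the identity, merges two classes at a time, and maintains safety therefore cannot take its first step. This obstruction needs no complexity assumption.

## 5 Conclusions

We have studied how far the necessity result of Li, Walsh, and Littman extends beyond local rules. Safe abstractions can be arbitrarily smaller than $a^*$-irrelevance abstractions. Unless P = NP, however, no efficient algorithm can be guaranteed to recover any of this saving. In the parameter range of Theorem 4, the best size that efficient algorithms can guarantee for loss $\epsilon$ is $\Theta(1/(\epsilon(1-\gamma)^3))$, with or without the promise of a five-state safe abstraction.

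These are worst-case results about guarantees over all weightings. They do not address an abstraction designed for one known weighting, or only for the weightings produced by behavior policies. We have also not determined the dependence on the number of actions in Theorem 4, or whether its bound holds with two actions and larger $\epsilon$.

## References

[1] David Abel, D. Ellis Hershkowitz, and Michael L. Littman. Near optimal behavior via approximate state abstraction. In *ICML*, 2016.

[2] Onno Eberhard, Claire Vernade, and Michael Muehlebach. Commit to the bit: Reactive reinforcement learning done right. In *ICML*, 2026. arXiv:2605.28276.

[3] Eyal Even-Dar and Yishay Mansour. Approximate equivalence of Markov decision processes. In *COLT*, pages 581–594, 2003.

[4] Michael R. Garey and David S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[5] Robert Givan, Thomas Dean, and Matthew Greig. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, 147(1–2):163–223, 2003.

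[6] Marcus Hutter. Extreme state aggregation beyond MDPs. arXiv:1407.3341, 2014.

[7] Lihong Li, Thomas J. Walsh, and Michael L. Littman. Towards a unified theory of state abstraction for MDPs. In *International Symposium on Artificial Intelligence and Mathematics*, 2006.

[8] Michael L. Littman. Memoryless policies: Theoretical limitations and practical results. In *Simulation of Adaptive Behavior*, 1994.

[9] Sultan J. Majeed and Marcus Hutter. Reducing planning complexity of general reinforcement learning with non-Markovian abstractions. arXiv:2112.13386, 2021.

[10] Andrew McCallum. *Reinforcement Learning with Selective Perception and Hidden State*. PhD thesis, University of Rochester, 1995.

[11] Zequn Hareton Song and Wesley Marrero. Flexible near optimal policies under model uncertainty. arXiv:2611.38300, 2026.

[12] John N. Tsitsiklis and Benjamin Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22:59–94, 1996.
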